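# Learning to Stabilize Linear Systems of Known Structure is Subexponential

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tsiamis, Ziemann, Morari, Matni and Pappas showed that the number of samples needed to stabilize a robustly coupled, non-explosive linear system can grow exponentially with its controllability index. We determine this sample complexity when the learner knows the staircase zero pattern of the system and the noise has full rank. The controllability index then drops out. For every staircase shape, the minimax complexity is $\exp(\Theta(\sqrt{\kappa_2}))$ up to polynomial factors, where $\kappa_2$ is the *second* largest controllability index. In particular, single-input systems can be stabilized from polynomially many samples, however ill-conditioned their controllability Gramian. The lower bound holds for all exploration policies and for linear controllers of any order. The upper bound is attained by least squares and an explicit dynamic controller. Memory is essential although the state is fully observed: on the same single-input class, learning a static gain takes exponentially many samples.

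## 1 Introduction

We consider the problem of learning a stabilizing controller for the unknown system
$$S:\qquad x_{t+1}=Ax_t+Bu_t+Hw_t, \tag{1}$$
with state $x_t\in\mathbb R^n$, input $u_t\in\mathbb R^p$ and Gaussian disturbance $w_t$.

Tsiamis et al. (2022) identified underactuation as a source of statistical difficulty. They studied non-explosive systems whose states form $\kappa$ layers, each coupled to the next with strength at least $\mu$. The depth $\kappa$ is the controllability index. They proved lower and upper sample complexity bounds that are both exponential in $\kappa$.

Their class allows singular noise, and it hides the layers behind an unknown change of coordinates. In the chains and networks that motivate the problem, one often knows which state can act on which, and disturbances act everywhere. This knowledge does not improve the Gramian or the Riccati solution, so the existing upper bounds remain exponential. *Is an underactuated system still hard to learn once its wiring is known? Which feature of the wiring sets the difficulty?*

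We answer both questions for every staircase shape. In this summary, $\mu$ and the norm bounds are fixed.

**Exp($\sqrt{\kappa_2}$) Lower Bounds.** Let $\kappa_2$ be the number of layers that contain at least two states. Every learner needs $\exp(\Omega(\sqrt{\kappa_2}))$ samples, whatever the order of the linear controller it returns. The obstruction is crosstalk between parallel channels.

**Matching Upper Bounds.** An explicit controller succeeds with $\mathrm{poly}(n)\exp(O(\sqrt{\kappa_2}))$ samples. Hence a shape is learnable from polynomially many samples if and only if $\kappa_2=O(\log^2 n)$. The construction also gives $\exp(O(\sqrt n))$ for networks actuated from a zero forcing set.

**Exponential Value of Memory.** With one input, a controller of order $n-1$ can be learned from $\mathrm{poly}(n)$ samples. A controller of order $D$ requires $\exp(\Omega(n/(D+1)))$ samples, so static gains are exponentially harder to learn.

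### 1.1 Related Work

**Hardness of Stabilization.** The closest work is Tsiamis et al. (2022), which builds on the identification lower bounds of Tsiamis and Pappas (2021). Zeng et al. (2023) proved an exponential lower bound for static gains under full-rank noise. Their example has an explosive mode, and its uncertain entry lies outside the staircase pattern. Our hard instances have neither feature.

**Dynamic State Feedback.** For a known plant, memory does not improve the optimal $\mathcal H_\infty$ state-feedback cost (Khargonekar et al., 1988). Zeng, Ozay and Sznaier (2026) asked whether it can remove the hardness of learning. They exhibited pairs of plants that only a dynamic controller can stabilize simultaneously, and other pairs that no dynamic controller can. We obtain sample complexity bounds for entire classes, and a tradeoff between samples and controller order.

**Known Structure.** Wei (1990) characterized the continuous-time uncertainty patterns that admit quadratic stabilization. That theory allows high-gain feedback, which is unavailable in discrete time. Zhang et al. (2026) study whether given data and a structural prior certify properties such as stabilizability, whereas we count samples.

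**Techniques.** Our upper bound uses the least squares analysis of Simchowitz et al. (2018) and the system level parameterization (Anderson et al., 2019; Dean et al., 2020). Its nested filters follow the classical idea of cascade control. Our lower bound iterates Bode's sensitivity integral. It treats real uncertainty through omitted values of analytic functions, as do Khargonekar and Tannenbaum (1985) and Blondel (1994).

### 1.2 Notation

The transpose is $X'$, the spectral norm is $\|X\|$, and the spectral radius is $\rho(X)$. The letters $c,C$ denote positive absolute constants that may change between lines. We write $\int f$ for the average of $f$ over the unit circle, and $\log^\pm x=\max(\pm\log x,0)$. A rational function is *stable* if it is analytic on $\{|z|\ge1\}\cup\{\infty\}$. Auxiliary symbols are local to each appendix.

## 2 Problem Statement

Let $x_0=0$ and $p\le n$, and let $w_t\sim\mathcal N(0,I_n)$ be i.i.d. The matrices $A,B,H$ are unknown. The constants $0<\mu\le1\le M$ are known.

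**Assumption 1.** We have $\|A\|,\|B\|,\|H\|\le M$, $\ \rho(A)\le1$ and $\sigma_{\min}(H)\ge\mu$.

A *learner* chooses $u_0,\dots,u_{N-1}$ by a causal, possibly randomized policy and observes the states.

**Assumption 2.** For some $\sigma_u\ge1$, the policy satisfies $\mathbb E\|u_t\|^2\le\sigma_u^2$ on every system in the class.

The learner then returns a linear time-invariant controller
$$\xi_{t+1}=A_K\xi_t+B_Kx_t,\qquad u_t=C_K\xi_t+D_Kx_t .$$
Its *order* is the dimension of $\xi_t$, so a static gain has order zero. It *stabilizes* $S$ if
$$\mathcal A=\begin{bmatrix}A+BD_K&BC_K\\ B_K&A_K\end{bmatrix}$$
has $\rho(\mathcal A)<1$. We exclude adaptive controllers, because they would go on learning after the experiment.

**Definition 1 (Poly($n$)-stabilizable classes).** A learner *$\delta$-stabilizes* a class if, on each system in it, the returned controller is stabilizing with probability at least $1-\delta$. A sequence of classes is *poly($n$)-stabilizable* if this is possible with $N\sigma_u^2\le\mathrm{poly}(n,\log1/\delta)$.

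**Problem 1.** Given the zero pattern of an underactuated system, how many samples does stabilization require? Which patterns are poly($n$)-stabilizable?

## 3 Classes with Known Staircase Structure

A *shape* is a sequence $\mathbf p=(p_1\ge\dots\ge p_\kappa\ge1)$ with sum $n$ and $p_1=p$. Split the state into layers of sizes $p_1,\dots,p_\kappa$, and call the input layer $0$. This divides $\Theta=[B\ \ A]$ into blocks $\Theta_{ij}$, with $1\le i\le\kappa$ and $0\le j\le\kappa$.

**Definition 2 (Staircase class).** The class $\mathscr S_{\mathbf p}$ consists of all systems that satisfy Assumption 1 and
$$\Theta_{ij}=0\ \text{ for }j<i-1,\qquad \sigma_{p_j}(\Theta_{j,j-1})\ge\mu\ \text{ for }1\le j\le\kappa .$$

These are the $\mu$-robustly coupled systems of Tsiamis et al. (2022), with full-rank noise and observed in staircase coordinates. All blocks with $j\ge i-1$ are unknown, including the signs of the couplings. The controllability indices of such a system are
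$$\kappa_i=\#\{j:p_j\ge i\}.$$
Thus $\kappa_1=\kappa$, and $\kappa_2=0$ when there is a single input.

**Remark 1 (Both hypotheses are needed).** Stability implies $\det(I-\mathcal A)>0$. So two plants have no common stabilizing controller if this determinant takes opposite values on them for every controller.

*Singular noise.* The two plants behind Theorem 1 of Tsiamis et al. (2022) have a known staircase pattern, and they differ by the sign of one row of $I-\mathcal A$. Their exponential lower bound therefore holds for dynamic controllers too.

*Unknown coordinates.* Let $A$ be symmetric tridiagonal, with off-diagonal entries $\frac14$ and diagonal $(\frac12,\frac38,\dots,\frac38,\frac78)$. Its Perron eigenvalue is $1$, with unit eigenvector $v_j\propto2^j$. The reflection $U=I-2vv'$ commutes with $A$, so $(A,e_1)$ and $(A,Ue_1)$ have the same staircase form. In an eigenbasis of $A$, they differ by the sign of one row of $I-\mathcal A$. Also $\|Ue_1-e_1\|\le2^{2-n}$. For $H=I$ and $\delta\le\frac14$, Pinsker's inequality then gives $N\sigma_u^2\ge c\,4^n$.

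## 4 Difficulty of Stabilization

**Theorem 1 (Parallel Channels are Hard).** There are absolute constants $c,C,\delta_0>0$ with the following property. Let $\mu\le\frac14$ and $M\ge3$, and let $\mathbf p$ be any shape with $\kappa_2\ge C\log(1/\mu)$. Every learner that $\delta_0$-stabilizes $\mathscr S_{\mathbf p}$, with controllers of any order, satisfies
$$N\sigma_u^2\ \ge\ \exp\!\Big(c\sqrt{\kappa_2\log(1/\mu)}\Big).$$

### 4.1 Sketch of Lower Bound Proof

Take two parallel delay lines and cut them into $m$ segments of length $\ell$. In each segment, one line has gain $1$ and the other has gain $\mu^{\ell-1}$. The roles alternate from one segment to the next. At each junction, the lines leak into each other by an amount too small to detect.

To act through the weak line of a segment, the controller must suppress leakage into the strong line at the same frequencies. It can only do so through the weak line of the preceding segment. By Bode's integral, each loop then needs at least twice the bandwidth of the next. The last loop is left with bandwidth about $2^{-m}$, which is too little for an uncertain, marginally stable block placed at the end.

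The learner must therefore resolve either leakage of size $\mu^{\Theta(\ell)}$ or pole locations to accuracy $2^{-\Theta(m)}$. Balancing the two under $m\ell\approx\kappa_2$ gives the square root. Appendix B contains the proof.

### 4.2 Sample Complexity Upper Bounds

**Theorem 2 (Subexponential Upper Bounds).** For every shape $\mathbf p$, a learner with white-noise inputs of unit power $\delta$-stabilizes $\mathscr S_{\mathbf p}$ whenever
$$N\ \ge\ \mathrm{poly}\big(n,M/\mu,\log1/\delta\big)\,\exp\!\Big(C\sqrt{\kappa_2\log(7M/\mu)}\Big).$$
The polynomial does not depend on the shape. The controller has order $\mathrm{poly}(n,\log(7M/\mu))$.

The controller blends two responses to a disturbance. The first is to do nothing, which is causal but leaves the marginal poles in place. The second is to cancel the disturbance exactly from upstream, which is not causal. Each tolerates the estimation error: the first because the data measure the open-loop response well, and the second because of the zero pattern. We pass from one to the other layer by layer, using filters of geometrically decreasing bandwidth. Appendix C contains the construction and the proof.

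Theorems 1 and 2 solve Problem 1 for staircase patterns.

**Corollary 1 (Classification).** Fix $\mu\le\frac14$ and $M\ge3$. A sequence of classes $\mathscr S_{\mathbf p}$ is poly($n$)-stabilizable if and only if $\kappa_2=O(\log^2n)$.

The upper bound extends beyond staircases. Call a zero pattern *triangular* if the states can be ordered so that each state $i$ has a *pivot*: an input or an earlier state that enters equation $i$ and no later equation. This covers every network whose actuated nodes form a zero forcing set, which is the condition for strong structural controllability (Monshizadeh et al., 2014).

**Corollary 2 (Networks).** Consider the systems that satisfy Assumption 1 and have a known triangular pattern, with pivot coefficients of modulus at least $\mu$. The bound of Theorem 2 holds for this class with $n$ in place of $\kappa_2$. For fixed $\mu\le\frac14$ and $M\ge3$, the order $\sqrt n$ of the exponent is optimal over such patterns.

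## 5 Difficulty of Stabilization with Limited Memory

In this section $p=1$, so that $\mathbf p=(1,\dots,1)$ and $\kappa=n$. This is the most underactuated shape.

**Theorem 3 (Short Memory is Hard).** Let $\mu\le\frac14$ and $M\ge3$. Every learner that $\delta_0$-stabilizes $\mathscr S_{\mathbf p}$ with controllers of order at most $D$ satisfies
$$N\sigma_u^2\ \ge\ c\exp\!\Big(\frac{cn}{D+1}\Big).$$

**Theorem 4 (Linear Memory Suffices).** For all $\mu\le 1\le M$, the class $\mathscr S_{\mathbf p}$ can be $\delta$-stabilized by controllers of order $n-1$, with unit input power and $N=\mathrm{poly}(n,M/\mu,\log1/\delta)$.

The least order that permits polynomial sample complexity thus lies between $\Omega(n/\log n)$ and $n-1$. The case $D=0$ also shows that static gains can be exponentially hard to learn with $H=I$ and $\rho(A)\le1$. This answers the question in Remark 1 of Tsiamis et al. (2022) without the explosive mode used by Zeng et al. (2023).

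## 6 Conclusion

When the wiring is known and the noise has full rank, the depth of a non-explosive system does not by itself make stabilization hard to learn. What matters is the length over which two channels run in parallel, and the cost is exponential in the square root of that length. Reaching this rate can require a controller with memory.

Our results concern stability only. The controllers may have exponentially large gains and costs, and the regret lower bounds of Tsiamis et al. (2022) are unaffected. The constant in the exponent remains open, as does the complexity of an individual pattern that is not a staircase.

## Appendix A. Preliminaries

We use the following known results.

**(A1) Least squares** (Simchowitz et al., 2018, Theorem 2.4, applied to whitened regressors). Let $y_t\in\mathbb R^d$ be adapted to $\mathcal F_t$. Let the scalar responses be $\theta'y_t+e_t$, where $e_t$ is $\mathcal F_{t+1}$-measurable and, given $\mathcal F_t$, centered and $\sigma^2$-sub-Gaussian. Suppose that $0\prec\Sigma\preceq\bar\Sigma$, that $\sum_{t<N}y_ty_t'\preceq N\bar\Sigma$ with probability at least $1-\delta$, and that for all $j$ and $v$,
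$$\frac1k\sum_{t=1}^k\mathbb P\big(|v'y_{j+t}|^2\ge v'\Sigma v\mid\mathcal F_j\big)\ge\frac3{20}.$$
Put $\mathcal L=d+\log\det(\bar\Sigma\Sigma^{-1})+\log(1/\delta)$. If $N\ge Ck\mathcal L$, then $\|\Sigma^{1/2}(\hat\theta-\theta)\|^2\le C\sigma^2\mathcal L/N$ with probability at least $1-3\delta$.

**(A2) Internal stability** (Zhou et al., 1996, Chapter 5). Let $(A,B)$ be controllable. Let $U,V$ be stable real rational matrices with $V(\infty)$ invertible. If $(I-A/z)V-(B/z)U$ has a stable inverse, then a minimal realization of $UV^{-1}$ stabilizes $(A,B)$.

**(A3) Polynomials.** A polynomial $f$ of degree at most $k$ satisfies $\max_{|z|=1}|f|\le2^k\exp\int\log|f|$ (Mahler). If $f$ is monic of degree $k$, then $\{|z|=1:|f(z)|\le\eta^k\}$ has measure at most $C\eta$ (Cartan; see Levin, 1996).

**(A4) Random signs.** If $f$ is a complex polynomial of degree at most two in independent uniform signs, then $\mathbb P(|f|^2\ge\frac14\mathbb E|f|^2)\ge\frac1{144}$. This follows from the Paley–Zygmund inequality and Bonami's bound $\mathbb E|f|^4\le81(\mathbb E|f|^2)^2$ (O'Donnell, 2014).

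**(A5) Herglotz functions.** If $F$ is a holomorphic self-map of the upper half-plane, then $F(iy)/(iy)$ tends to a real limit $b\ge0$ as $y\to\infty$, and $\operatorname{Im}F(\omega)\ge b\operatorname{Im}\omega$ everywhere.

## Appendix B. Lower Bounds

Throughout this appendix, $\epsilon$ is smaller than a suitable absolute constant, $W=\log(1/\epsilon)$ and $\Gamma=\epsilon^{-100}$.

### B.1 From Real Perturbations to Loop Gains

Fix a stable closed loop $\mathcal A$, and mark $d$ entries $(i_k,j_k)$ of $A$. Define
$$G_{kl}(z)=e_{j_k}'(zI-\mathcal A)^{-1}e_{i_l},\qquad g=\max_{k,l}|G_{kl}G_{lk}|^{1/2},\qquad\varphi=\log^+(g/\Gamma).$$
The maximum includes $k=l$. Adding $\theta_k$ to the $k$-th marked entry, for each $k$, multiplies the closed-loop characteristic polynomial by $\det(I-\operatorname{diag}(\theta)G(z))$.

Let $\mathsf P$ be the law of $\theta=\tau\xi$, drawn as follows. The vector $\xi$ is uniform on $\{\pm1\}^d$. Independently, $R$ is log-uniform on $[\epsilon^{97},\epsilon]$, and $\tau$ is uniform on $(0,R/2)$.

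**Lemma B.1.** Let $d\le1/(3456\epsilon)$. If the perturbed closed loop fails to be stable with $\mathsf P$-probability at most $1/1152$, then $\int\varphi\le\epsilon^3$.

*Proof.* **Step a) One direction.** This step is a Beurling-type estimate. Call $\xi$ *good* if the conditional probability of failure is at most $1/4$. By Markov's inequality, $\xi$ is good with probability at least $1-1/288$.

Fix a good $\xi$, and let $\nu_l(z)$ be the eigenvalues of $\operatorname{diag}(\xi)G(z)$. For complex $\tau$, put
$$u(\tau)=\int\sum_l\log|1-\tau\nu_l|.$$
By Jensen's formula, $u(\tau)$ is the sum of $\log^+|\cdot|$ over the perturbed closed-loop poles. So $u\ge0$, and $u=0$ at every stable $\tau$. Define
$$J(R)=\int\sum_l\log^+|R\nu_l|,\qquad Z(R)=\int\#\{l:R|\nu_l|>1\}\le d.$$
Then $J$ is absolutely continuous, with $dJ/d\log R=Z$ almost everywhere.

In the definition of $u$, replace $1-\tau\nu_l$ by $\tau/R-R\bar\nu_l$ whenever $R|\nu_l|>1$. This divides out a Blaschke factor of the disc $|\tau|<R$. The resulting function $\tilde u$ is harmonic on that disc, with $\tilde u\ge u\ge0$ and $\tilde u(0)=J(R)$. Harnack's inequality gives $\tilde u\ge J(R)/3$ on $|\tau|\le R/2$.

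Each replacement adds at most $\log(2R/|\tau-1/\nu_l|)$. The average of this quantity over a real set of measure at least $R/4$ is at most $1+\log16<4$. Suppose that at least half of the interval $(0,R/2)$ is stable. Averaging $\tilde u-u$ over its stable part gives
$$J(R)\le12Z(R).$$
For such $R$ we have $J(R)\le12d$ and $dJ/d\log R\ge J/12$. Since $\xi$ is good, these $R$ fill at least half of $[\epsilon^{97},\epsilon]$ in logarithmic measure. As $J$ is nondecreasing,
$$J(\epsilon^{97})\le12d\,e^{-48W/12}=12d\epsilon^4 .$$

**Step b) All directions.** Fix $z$, and let $\Xi=\operatorname{diag}(\xi)$. We have
$$\mathbb E|\operatorname{tr}\Xi G|^2\ge|G_{kk}|^2,\qquad\mathbb E|\operatorname{tr}((\Xi G)^2)|^2\ge4|G_{kl}G_{lk}|^2\quad(k\ne l).$$
By (A4), $\rho(\Xi G)\ge g/(2d)$ with probability at least $1/144$. With probability at least $1/288$, this holds and $\xi$ is good. Integrating over $z$ and using Step a),
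$$\int\log^+\frac{\epsilon^{97}g}{2d}\le288\cdot12d\epsilon^4\le\epsilon^3 .$$
The claim follows because $2d\epsilon^{-97}\le\Gamma$. ∎

### B.2 A Non-Explosive Block that Needs Bandwidth

Marginally stable plants can often be stabilized with arbitrarily small gain. We construct a family for which this is impossible.

A *section* with denominator $z^2+c_1z+c_0$ and input $v$ is the system
$$y_1^+=-c_1y_1-c_0y_2+v,\qquad y_2^+=y_1,$$
with output $y_2$. For $\vartheta\in\{0,\pm\pi/3\}$, let $q_\vartheta$ be the monic real quadratic with root $i(1-\epsilon e^{i\vartheta})$. This root lies inside the unit circle.

For $|a|\le\epsilon$, the *terminal block* $(\vartheta,a)$ is the cascade of three sections with denominators $q_\vartheta$, $q_\vartheta$ and $z^2-az+1$. It has six states, unit couplings and spectral radius one. The six blocks $(\vartheta,\pm\epsilon)$ are the *reference blocks*.

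An *environment* is any finite-dimensional linear time-invariant system that reads the six states and produces $v$. Let $L_{\vartheta,a}$ be the resulting loop gain from $v$ to $v$, and let $T_{\vartheta,a}=-L_{\vartheta,a}/(1-L_{\vartheta,a})$.

Let $z_\epsilon$ be the point of $\{|z|>1\}$ with $z+1/z=i\epsilon$, and write $\mathcal P[f]$ for the Poisson integral of $f$ at $z_\epsilon$. The Poisson kernel at $z_\epsilon$ is at most $5/\epsilon$ on the circle, and at most $C\epsilon$ where $\operatorname{Re}z\ge1/8$. Put $I_\epsilon=[-\epsilon/100,\epsilon/100]$.

**Lemma B.2.** There is an absolute constant $c_0>0$ such that the following holds for $\epsilon\le c_0$. Suppose an environment stabilizes the reference blocks. Suppose also that, for each $\vartheta$, it stabilizes $(\vartheta,a)$ for all but a fraction $c_0$ of $a\in I_\epsilon$. Then some reference block has
$$\mathcal P[\log(1+|T|)]\ge c_0 .$$

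*Proof.* We use a rescaling argument in the style of Zalcman's lemma. If the claim fails, there is a sequence of counterexamples with $c_0$ replaced by $\delta\to0$. All limits below are along this sequence.

We use the variable $\zeta=z+1/z$, which maps $\{|z|>1,\ \operatorname{Im}z>0\}$ conformally onto the upper half-plane $\mathbb H$.

**Step a) Omitted values.** Separating the first four states from the last two gives
$$L_{\vartheta,a}=L_\vartheta+\frac{g_\vartheta h}{\zeta-a},\qquad g_\vartheta=(q_0/q_\vartheta)^2 .$$
Here $L_\vartheta$ and $h$ are rational in $z$. Neither depends on $a$, and $h$ does not depend on $\vartheta$. Moreover $h\not\equiv0$, since otherwise the roots of $z^2-az+1$ would be closed-loop poles. With $R_\vartheta=g_\vartheta h/(1-L_\vartheta)$,
$$1-L_{\vartheta,a}=(1-L_\vartheta)\,\frac{\zeta-R_\vartheta-a}{\zeta-a}.$$
If $(\vartheta,a)$ is stabilized, the left side has no zeros in $\mathbb H$. Hence $\zeta-R_\vartheta\neq a$ wherever $L_\vartheta$ is finite.

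**Step b) A typical frequency.** Let $U$ be the sum, over the reference blocks, of the harmonic extensions of $\log(1+|T|)$ to $|z|>1$. By subharmonicity, $U$ dominates each $\log(1+|T|)$. As a function on $\mathbb H$, it is nonnegative and harmonic, with $U(i\epsilon)\le6\delta$.

By the Hardy–Littlewood maximal inequality, all points $x$ in the middle half of $I_\epsilon$, except a fraction $O(\sqrt\delta)$, have the following two properties.

1. $U(x+iy)\le\sqrt\delta$ for $0<y\le\epsilon$.
2. In every subinterval of $I_\epsilon$ centered at $x$, all but a fraction $\sqrt\delta$ of the values $a$ are stabilized for all three $\vartheta$.

Choose such an $x$ that is not a zero of $R_0$.

Let $\mathcal K\subset\mathbb H$ be compact. By Harnack's inequality, $L_{\vartheta,\pm\epsilon}=o(1)$ uniformly on $\{x+y\omega:\omega\in\mathcal K,\ 0<y\le\epsilon\}$. On this set, $(\zeta\mp\epsilon)L_\vartheta+g_\vartheta h=o(\epsilon)$. Subtracting these two relations gives
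$$L_\vartheta=o(1),\qquad\text{and then}\qquad R_\vartheta=o(\epsilon).$$

**Step c) Rescaling.** Let $y_*$ be the largest $y\le\epsilon$ with $|R_0(x+iy)|\ge y/4$. It is positive because $R_0(x)\ne0$. By Step b), $y_*=o(\epsilon)$ and equality holds at $y_*$. Define
$$F_\vartheta(\omega)=\omega-R_\vartheta(x+y_*\omega)/y_* .$$
On each compact subset of $\mathbb H$, these functions are eventually holomorphic. By Step a) and property 2, they omit there all but a vanishing fraction of any bounded real interval.

Write $z=i(1+\epsilon s)$, so that $\zeta=2i\epsilon s+O(\epsilon^2s^2)$. Pass to a subsequence on which $x/(2i\epsilon)\to s_0$, where $|s_0|\le1/400$. Locally uniformly in $\omega$,
$$\frac{R_\vartheta}{R_0}=g_\vartheta\,\frac{1-L_0}{1-L_\vartheta}\ \longrightarrow\ \gamma_\vartheta=\Big(\frac{s_0+1}{s_0+e^{i\vartheta}}\Big)^2 .$$
We have $\gamma_0=1$, and $\gamma_{\pm\pi/3}$ lie within $1/10$ of the other two cube roots of unity.

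The values $F_\vartheta(i)$ are bounded, and on each compact set $F_\vartheta$ eventually omits a point of $[0,1]$ and a point of $[2,3]$. By Montel's theorem, a further subsequence converges to limits $F^\infty_\vartheta(\omega)=\omega-\gamma_\vartheta R(\omega)$. Here $R$ is holomorphic on $\mathbb H$, with
$$|R(i)|=1/4,\qquad|R(iy)|\le y/4\quad(y\ge1).$$

**Step d) Contradiction.** For $y\ge1$ we have $\operatorname{Im}F_\vartheta^\infty(iy)\ge y/2$, so $F^\infty_\vartheta$ is not constant. If it took a real value, then by Rouché's theorem the functions $F_\vartheta$ would eventually cover a fixed interval around that value. This is excluded by Step c). Hence $F^\infty_\vartheta$ maps $\mathbb H$ into itself.

By (A5), $\gamma_\vartheta R(iy)/(iy)$ has a real limit for each $\vartheta$. Since $\gamma_0=1$ and $\gamma_{\pi/3}$ is not real, these limits are zero. Then (A5), with $b=1$, gives $\operatorname{Im}(\gamma_\vartheta R(i))\le0$ for all three $\vartheta$. The numbers $\gamma_\vartheta$ lie in no closed half-plane bounded by a line through the origin. So $R(i)=0$, a contradiction. ∎

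### B.3 From a Learner to One Controller

A *test family* consists of plants $S(\vartheta,a,\theta)$ with $H=I$ and $\|B\|\le1$. Each is a cascade of three parts:

- a fixed upstream part that receives the input and has a state matrix of norm at most one;
- the terminal block $(\vartheta,a)$, whose input $v$ is one of the upstream states;
- a possibly empty delay line, fed by the last terminal state.

A vector $\theta\in[-\epsilon/2,\epsilon/2]^d$ is then added to $d\le1/(3456\epsilon)$ marked entries of $A$. Let $S_0$ be the plant with $\theta=0$ and all three denominators equal to $z^2+1$. Set $\delta_0=\frac1{30}\min(c_0,\frac1{1152})$.

**Lemma B.3.** Suppose a learner $\delta_0$-stabilizes a class that contains a test family and its plant $S_0$, and that $N\sigma_u^2\le\epsilon^{-1/12}$. Then some possible output of the learner stabilizes a reference plant $S(\vartheta,\pm\epsilon,0)$, with a closed loop that satisfies
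$$\int\varphi\le\epsilon^3,\qquad\mathcal P[\log(1+|T|)]\ge c_0. \tag{B.1}$$

*Proof.* The state matrix $A_0$ of $S_0$ is a cascade of at most five contractions with unit couplings. Hence $\|A_0^t\|\le\sum_{k\le4}\binom tk\le(t+1)^4$. Every plant $S$ in the family has $\|A-A_0\|_F^2\le Cd\epsilon^2$. By the chain rule for relative entropy, Minkowski's inequality and Assumption 2,
$$\mathrm{KL}(\mathbb P_{S_0}\|\mathbb P_S)=\frac12\sum_{t<N}\mathbb E_{S_0}\|(A-A_0)x_t\|^2\le Cd\epsilon^2N^{11}\sigma_u^2\le C\epsilon^{1/12}.$$
By Pinsker's inequality, the controller returned under $S_0$ fails on any given $S$ with probability at most $2\delta_0$.

Consider fifteen distributions on the family:

- the six point masses at the reference plants;
- the six reference plants with $\theta\sim\mathsf P$;
- for each $\vartheta$, the plant with $\theta=0$ and $a$ uniform on $I_\epsilon$.

By Fubini's theorem, some output has failure probability at most $30\delta_0$ under each of them. Apply Lemma B.2, taking the controller together with the rest of the plant as the environment. Then apply Lemma B.1 at the reference plant it provides. ∎

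### B.4 Proof of Theorem 1

Set
$$W=\tfrac1{100}\sqrt{\kappa_2\log(1/\mu)},\qquad m=\lceil5W\rceil,\qquad\ell=1+\Big\lceil\frac{600W}{\log(1/\mu)}\Big\rceil .$$
The hypothesis on $\kappa_2$ makes $W$ large and at least $\log(1/\mu)$. It follows that $m\ell+6\le\kappa_2$. Also $\Lambda:=\mu^{1-\ell}\ge\Gamma^6$.

**Step a) The plants.** Start from $p$ disjoint delay lines of lengths $\kappa_1,\dots,\kappa_p$, each with its own input and with unit couplings. For $s\le m$, segment $s$ consists of layers $(s-1)\ell+1,\dots,s\ell$ of the first two lines. Line 1 is *weak* in the odd segments, and line 2 is weak in the even ones. Change the $\ell-1$ couplings inside each weak piece to $\mu$.

Let $\beta_s$ be the last state of the weak line in segment $s$, and let $\alpha_s$ be the last state of the other line. Replace the six states after $\beta_m$ by the terminal block. For each $s\le m$, mark the coefficients of $\alpha_s$ and $\beta_s$ in the equation of the state that follows $\beta_s$. Thus $d=2m$.

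The marked entries lie in coupling blocks and create no cycles, so $\rho(A)=1$. Every coupling block has least singular value at least $\min(\mu,1-\epsilon)=\mu$, and $\|A\|\le3$. So this test family and its plant $S_0$ lie in $\mathscr S_{\mathbf p}$. Suppose that $N\sigma_u^2\le\epsilon^{-1/12}$, and take the closed loop given by Lemma B.3.

**Step b) Neighboring loops.** Inject a signal $d_s$ into the equation of the state that follows $\beta_s$. Let $-T_s$ be the closed-loop transfer function from $d_s$ to $\beta_s$. It is a diagonal entry of $G$, and $T_m=T$.

For $s<m$, the plant equations give
$$\alpha_{s+1}=z^{-\ell}(\beta_s+d_s),\qquad\beta_{s+1}=z^{-\ell}\Lambda^{-1}\alpha_s .$$
So the transfer function from $d_s$ to $\alpha_{s+1}$ is $z^{-\ell}(1-T_s)$, and the one from $d_{s+1}$ to $\alpha_s$ is $-z^\ell\Lambda T_{s+1}$. These two form a pair $G_{kl},G_{lk}$. Therefore, on the unit circle,
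$$|T_s|\le\Gamma e^{\varphi},\qquad|1-T_s|\,|T_{s+1}|\le\Gamma^{-4}e^{2\varphi}.$$

If $|T_{s+1}|>1/\Gamma$, the second bound gives $\log^-|1-T_s|\ge3\log\Gamma-2\varphi$. The first bound gives $2\log(1+|T_{s+1}|)\le3\log\Gamma+2\varphi$. Including the case $|T_{s+1}|\le1/\Gamma$, we obtain
$$2\log(1+|T_{s+1}|)\le\log^-|1-T_s|+4\varphi+2/\Gamma. \tag{B.2}$$

**Step c) Iterating Bode's integral.** Let $\mathcal I_s=\int\log(1+|T_s|)$. The function $1-T_s$ is stable and equals one at infinity, so $\int\log|1-T_s|\ge0$. Hence
$$\int\log^-|1-T_s|\le\int\log^+|1-T_s|\le\mathcal I_s .$$
Integrating (B.2) gives $2\mathcal I_{s+1}\le\mathcal I_s+6\epsilon^3$. Since $\mathcal I_1\le101W$ and $m\ge5W$,
$$\mathcal I_m\le2^{1-m}\cdot101W+6\epsilon^3\le7\epsilon^3 .$$
Thus $\mathcal P[\log(1+|T|)]\le35\epsilon^2$, which contradicts (B.1). We conclude that $N\sigma_u^2>e^{W/12}$. ∎

### B.5 Proof of Theorem 3

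Let $W=c_1n/(D+1)$, where $c_1$ is a small absolute constant. We may assume that $W$ is large, since otherwise the claim follows from $N\sigma_u^2\ge1$. By padding, we may assume that the controller has order exactly $D$.

Put $\ell=n-6$, and take the upstream chain
$$x_1^+=\tfrac12(x_1+u),\qquad x_j^+=\tfrac12(x_j+x_{j-1})\quad(2\le j\le\ell),$$
followed by the terminal block with $v=x_\ell$. Mark the entries $A_{2,1}$ and $A_{\ell+1,\ell}$, so that $T=-G_{22}$. This test family and its plant $S_0$ lie in $\mathscr S_{\mathbf p}$.

Suppose that $N\sigma_u^2\le\epsilon^{-1/12}$, and take the closed loop given by Lemma B.3. Its characteristic polynomial $f$ is monic of degree $n+D$, with all roots inside the unit circle. So $\int\log|f|=0$.

A signal injected into the terminal block can reach $x_\ell$ only through the whole chain. Hence $T=O(z^{-\ell-1})$ at infinity, and $fT$ is a polynomial of degree at most $D+5$. Also $\int\log|fT|\le\log\Gamma+\epsilon^3$. By (A3), $|fT|\le2^{D+6}\Gamma$ on the circle.

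Setting $A_{2,1}$ to zero leaves $x_2,\dots,x_\ell$ undriven. Therefore
$$f\cdot(1+\tfrac12G_{11})=(z-\tfrac12)^{\ell-1}Q,$$
with $Q$ monic of degree $D+7$. By (A3), $|Q|\ge\epsilon^{3(D+7)}$ outside a set $\mathcal E$ of measure at most $C\epsilon^3$.

On the arc $\operatorname{Re}z\le1/8$ we have $|z-\frac12|^2\ge9/8$. On this arc and outside $\mathcal E$,
$$|T|=\frac{|fT|\,|1+\frac12G_{11}|}{|z-\frac12|^{\ell-1}|Q|}\le2^{D+7}\,\Gamma^2\,\epsilon^{-3(D+7)}\Big(\frac89\Big)^{(\ell-1)/2}e^\varphi\le\epsilon e^\varphi,$$
provided that $c_1$ is small enough. So $\log(1+|T|)\le\epsilon+\varphi$ there, while $\log(1+|T|)\le101W+\varphi$ on the whole circle.

The two bounds on the Poisson kernel now give $\mathcal P[\log(1+|T|)]\le C\epsilon W$, which contradicts (B.1). Hence $N\sigma_u^2>e^{W/12}$. ∎

## Appendix C. Upper Bounds

### C.1 System Identification Analysis

Apply independent inputs $u_t\sim\mathcal N(0,I/p)$. Estimate each row of $\Theta$ by least squares, using only the regressors that the pattern allows. Write $\hat\Theta=[\hat B\ \ \hat A]$ and $\Delta=\Theta-\hat\Theta=[\Delta_B\ \ \Delta_A]$. Both matrices have the known zero pattern. Put
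$$Z(z)=\Delta_A(zI-\hat A)^{-1}.$$

**Lemma C.1.** Let $\epsilon,\eta\in(0,1)$ and $r=1+\eta$. If $N\ge\mathrm{poly}(n,M/\mu,1/\epsilon,1/\eta,\log1/\delta)$, then with probability at least $1-\delta$,
$$\|\Delta\|\le\epsilon,\qquad\rho(\hat A)<r,\qquad\max_{|z|=r}\|Z(z)\|\le\epsilon. \tag{C.1}$$

The resolvent in $Z$ may be exponentially large. The last bound holds because the noise excites the same directions that the resolvent amplifies.

*Proof.* Write the Schur form of $A$ as a diagonal contraction plus a strictly triangular matrix of norm at most $2M$. Expanding the power gives $\|A^t\|\le(2M(t+1))^n$. So there is $\tau=\mathrm{poly}(n,M,1/\eta)$ with $\sum_{t\ge\tau}\|A^t\|r^{-t}\le1$.

Let $y_t=(u_t,x_t)$ and
$$\Sigma=\operatorname{diag}\Big(I/p,\ \mu^2\sum_{t<\tau}A^t(A')^t\Big).$$
For $t\ge\tau$, the law of $y_{j+t}$ given the history up to time $j$ is Gaussian, with covariance at least $\Sigma$. So the small-ball condition in (A1) holds with $k=2\tau$. It also holds for any subvector of $y_t$, with the corresponding principal submatrix of $\Sigma$.

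By Markov's inequality and the bound on $\|A^t\|$, we can choose $\bar\Sigma$ so that $\mathcal L\le Cn^2\log(2nMN/(\mu\delta))$. Apply (A1) to each row and take a union bound. For any $\epsilon'>0$, this gives $\|\Delta\Sigma^{1/2}\|\le\epsilon'$ once $N\ge\mathrm{poly}(n,M/\mu,\tau,1/\epsilon',\log1/\delta)$.

On this event, $\|\Delta_B\|\le\sqrt p\,\epsilon'$, and $\|\Delta_AA^t\|\le\epsilon'/\mu$ for all $t<\tau$. Summing the Neumann series shows that $Z_0=\Delta_A(zI-A)^{-1}$ satisfies $\|Z_0\|\le(\tau+1)\epsilon'/\mu$ on $|z|\ge r$. Finally,
$$zI-\hat A=(I+Z_0)(zI-A),\qquad Z=Z_0(I+Z_0)^{-1}.$$
Taking $\epsilon'=\mu\epsilon/(2n(\tau+1))$ proves (C.1). ∎

### C.2 Returning to the Unit Circle

Assume (C.1), with $n\epsilon\le1$. Let $\hat\chi=\prod_i(z-\nu_i)$ be the characteristic polynomial of $\hat A$, and define
$$\chi_r=\prod_i(z-\nu_i/r^2),\qquad b_1=\hat\chi/\chi_r .$$

**Lemma C.2.** On $|z|=1$, and for every principal submatrix $Z_*$ of $Z$,
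$$|b_1|\le r^n,\qquad\|b_1Z\|\le r^n\epsilon,\qquad|b_1(\det(I-Z_*)-1)|\le2r^nn\epsilon .$$

*Proof.* Let $G$ be one of $1$, $Z$ and $\det(I-Z_*)-1$. In each case $\hat\chi G$ is a polynomial. In the third case, this is because $\hat\chi\det(I-Z_*)=\det(zI-\hat A-P_*\Delta_A)$, where $P_*$ is the coordinate projection that selects $Z_*$. On $|z|=r$, the three functions are bounded by $1$, $\epsilon$ and $2n\epsilon$ respectively.

The polynomial $\chi^*=\prod_i(r-\bar\nu_iz/r)$ has no zeros in $|z|\le r$. It satisfies $|\chi^*|=|\hat\chi|$ on $|z|=r$, and $|\chi^*|=r^n|\chi_r|$ on $|z|=1$. Apply the maximum principle to $\hat\chi G/\chi^*$ on $|z|\le r$. ∎

### C.3 Proof of Theorem 4

Apply Lemma C.1 with $\eta=1/(10n^2)$ and $\epsilon=\mu/(100n)$. Let $\chi$ be the characteristic polynomial of $A$. Let $\pi$ and $\hat\pi$ be the products of the $n$ true and the $n$ estimated couplings. Then $|\pi/\hat\pi-1|\le4n\epsilon/\mu$. By the zero pattern, the transfer function from $u$ to the last state $x_n$ is $\pi/\chi$.

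Divide $z^{n-1}\chi_r$ by $\hat\chi$:
$$z^{n-1}\chi_r=\hat\chi\psi+\phi,$$
where $\psi$ is monic of degree $n-1$ and $\deg\phi\le n-1$. Use the controller $u=-\phi(\hat\pi\psi)^{-1}x_n$, of order $n-1$. The true closed-loop characteristic polynomial is $f=\chi\psi+(\pi/\hat\pi)\phi$.

The function $Q=\psi/z^{n-1}$ consists of the first $n$ terms of the series
$$\frac{\chi_r}{\hat\chi}=\prod_i\Big(1+(1-r^{-2})\sum_{t\ge1}\nu_i^tz^{-t}\Big).$$
Hence $|Q|\le(1+2\eta nr^n)^n\le2$ on the unit circle. Since $\chi/\hat\chi=\det(I-Z)$,
$$\frac f{z^{n-1}\chi_r}-1=Q\,b_1\big(\det(I-Z)-1\big)+\Big(\frac\pi{\hat\pi}-1\Big)(1-Qb_1).$$
By Lemma C.2, the right side has modulus at most $8n\epsilon+20n\epsilon/\mu<1$ on the circle. By Rouché's theorem, all $2n-1$ roots of $f$ lie inside it. ∎

### C.4 Nested Filters

We return to a general shape. Let $h=\min(\kappa_2+1,\kappa)$. Call layers $1,\dots,h$ the *head* and the remaining layers the *tail*. Set
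$$\lambda=7M/\mu,\qquad q=1+\big\lfloor\sqrt{\kappa_2\log\lambda}\big\rfloor,\qquad k=q+\lceil n\log_2(4\lambda^\kappa)\rceil,$$
$$\gamma_0=k+1,\qquad\gamma_j=4k\gamma_0\lambda^{(h-j)/q}\quad(1\le j\le h),\qquad\eta=\frac1{8n\kappa k\gamma_1}.$$

Assume (C.1), with $n\epsilon\le1$, and define
$$b(z)=\prod_{\omega^\kappa=1}b_1(\omega z)=\frac{\det(z^\kappa I-\hat A^\kappa)}{\det(z^\kappa I-r^{-2\kappa}\hat A^\kappa)} .$$
This function has real coefficients and equals $1+O(z^{-\kappa})$ at infinity. Both $b$ and $b(zI-\hat A)^{-1}$ are stable. Lemma C.2 holds for $b$ with $r^{n\kappa}$ in place of $r^n$, and
$$r^{n\kappa}\le1+1/(4k\gamma_1)\le2.$$

For $\gamma_0\le\gamma\le\gamma_1$, put
$$s_\gamma=\frac b{\gamma-(\gamma-1)b},\qquad t_\gamma=1-s_\gamma=\frac{\gamma(1-b)}{\gamma-(\gamma-1)b}.$$
We sharpen these filters with the maximally flat polynomial (Herrmann, 1971)
$$P(x)=\sum_{i=q+1}^{2q+1}\binom{2q+1}ix^i(1-x)^{2q+1-i}.$$
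Define $T_j$ and $S_j=1-T_j$ by
$$S_j=P(s_{\gamma_j})\,P(s_{4\gamma_0}^k)\quad(j\le h),\qquad T_j=t_{\gamma_0}^k\quad(j>h).$$
Write $[x]=\min(1,x)$ and $\varrho=|1-b|/|b|\in[0,\infty]$.

**Lemma C.3.** The functions $T_j$ and $S_j/b$ are stable, and $T_j=O(z^{-\kappa})$ at infinity. With $\Gamma=kC^q$, the following bounds hold on the unit circle:
$$|T_j|\le\Gamma[\gamma_j\varrho]^q,\qquad|S_j/b|\le\Gamma\Big[\frac1{\gamma_j\varrho}\Big]^q\Big[\frac1{4\gamma_0\varrho}\Big]^k\qquad(j\le h),$$
$$|T_j|\le\Gamma[\gamma_0\varrho]^k,\qquad|S_j/b|\le\Gamma\qquad(j>h).$$

*Proof.* By the maximum principle, $|b|\le1+1/(4k\gamma_1)$ on $|z|\ge1$. So the denominator $V=\gamma-(\gamma-1)b$ satisfies $\operatorname{Re}V\ge1-1/(4k)$ there. This proves stability, because each $S_j$ is divisible by some $s_\gamma=b/V$. The behavior at infinity follows from $t_\gamma=O(z^{-\kappa})$ and $P(1)=1$.

The bound on $V$ gives $|s_\gamma/b|\le2$ and $|s_\gamma|\le1+1/k$. Since $\operatorname{Re}V\ge1/2$, it also gives
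$$|t_\gamma|=\frac\gamma{\gamma-1}\Big|1-\frac1V\Big|\le1+\frac1k .$$
As $|t_\gamma|=\gamma\varrho|s_\gamma|$, we obtain
$$|t_\gamma|\le(1+1/k)[\gamma\varrho],\qquad|s_\gamma|\le(1+1/k)[1/(\gamma\varrho)].$$
The tail bounds follow, using $1-t_\gamma^k=s_\gamma\sum_{i<k}t_\gamma^i$. In the same way, $\tilde s=s_{4\gamma_0}^k$ satisfies
$$|\tilde s|\le e\,[1/(4\gamma_0\varrho)]^k,\qquad|1-\tilde s|\le\min(4,\,6\gamma_h\varrho).$$

We have $P(x)+P(1-x)=1$. Also $|P(x)|\le16^q|x|^{q+1}$ whenever $|x|,|1-x|\le4$. The head bounds now follow from $\gamma_h\le\gamma_j$ and the identities
$$T_j=P(t_{\gamma_j})+P(s_{\gamma_j})P(1-\tilde s),\qquad\frac{S_j}b=\frac{s_{\gamma_j}}b\cdot\frac{P(s_{\gamma_j})}{s_{\gamma_j}}\cdot P(\tilde s).\qquad∎$$

### C.5 Proof of Theorem 2

Take $\epsilon=\mu/(100n\Gamma)$. Since $h-1\le\kappa_2$, both $1/\epsilon$ and $1/\eta$ are at most $\mathrm{poly}(n,M/\mu)\exp(C\sqrt{\kappa_2\log\lambda})$. By Lemma C.1, it suffices to construct, from $\hat\Theta$ alone, a controller that is stabilizing whenever (C.1) holds.

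**Step a) Two right inverses.** Let $F(z)=[-\hat B\ \ \ zI-\hat A]$. One right inverse of $F$ is
$$\mathcal R=\begin{bmatrix}0\\(zI-\hat A)^{-1}\end{bmatrix},\qquad\text{with}\quad\Delta\mathcal R=Z .$$

For the second, let $E$ be the $(p+n)\times n$ matrix whose only nonzero blocks are $E_{j-1,j}=-\hat\Theta_{j,j-1}^\dagger$. These have norm at most $2/\mu$. By the zero pattern, $FE$ is block upper triangular with identity diagonal blocks. On the unit circle, its blocks have norm at most $6M/\mu\le\lambda-1$. By back substitution, block $(i,j)$ of $(FE)^{-1}$ has norm at most $\lambda^{j-i}$. Thus
$$\Pi=E(FE)^{-1}$$
is a right inverse of $F$, and it is a polynomial in $z$ of degree at most $\kappa-1$.

Since $\Delta$ has the same pattern, $\Delta E$ is block upper triangular. So is $Y=\Delta\Pi$, and on the circle
$$\|Y_{ij}\|\le(4\epsilon/\mu)\,\lambda^{j-i}\qquad(i\le j). \tag{C.2}$$

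**Step b) The controller.** Let $\mathbf T=\operatorname{diag}(T_jI_{p_j})$ and $\mathbf S=I-\mathbf T$. Define
$$\Phi=\begin{bmatrix}\Phi_u\\\Phi_x\end{bmatrix}=\Pi\mathbf T+\mathcal R\mathbf S,\qquad K=\Phi_u\Phi_x^{-1}.$$
By Lemma C.3, $\Phi$ is stable and strictly proper. It satisfies $F\Phi=I$, so $z\Phi_x\to I$ at infinity. Each filter has degree at most $n\kappa(2q+1)(k+1)$, so a minimal realization of $K$ has order $\mathrm{poly}(n,\log\lambda)$.

For the true plant,
$$(I-A/z)\,z\Phi_x-(B/z)\,z\Phi_u=(F-\Delta)\Phi=I-X,\qquad X=Y\mathbf T+Z\mathbf S .$$
By (A2), it remains to show that $\det(I-X)$ has no zeros in $|z|\ge1$.

Steps c) and d) show that it has none on the unit circle. They use only the pattern of $\Delta$ and the bounds (C.1). They therefore apply equally to $t\Delta$ for every $t\in[0,1]$, with $\hat\Theta$ fixed. By the argument principle, $\det(I-tX)$ then has the same number of zeros in $|z|>1$ at $t=1$ as at $t=0$, namely none.

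**Step c) Points with $\gamma_0\varrho<1/2$.** If $\varrho=0$, then $X=Z=bZ$ has norm at most $2\epsilon$. Otherwise, define a real number $f\le h$ and weights $\omega_j$ by
$$\lambda^{f-h}=[\gamma_h\varrho]^q,\qquad\omega_j=[\lambda^{j-f}].$$
We claim that, for every layer $j$,
$$|T_j|\le\Gamma[\lambda^{f-j}]=\Gamma\omega_j\lambda^{f-j},\qquad|S_j/b|\le\Gamma\omega_j. \tag{C.3}$$
In the head, this follows from Lemma C.3 and $(\gamma_j\varrho)^q=\lambda^{h-j}(\gamma_h\varrho)^q$. In the tail, $\omega_j=1$ and
$$|T_j|\le\Gamma2^{q-k}(\gamma_0\varrho)^q\le\Gamma\lambda^{-\kappa}\lambda^{f-h}\le\Gamma\lambda^{f-j}.$$

We have $\omega_i\le1$ and $\omega_i\lambda^{j-i}\le\lambda^{j-f}$. Combining these with (C.2), (C.3) and $\|bZ\|\le2\epsilon$ gives
$$\omega_i\|X_{ij}\|\,\omega_j^{-1}\le\frac{4\epsilon\Gamma}\mu+2\epsilon\Gamma\le\frac{6}{100n}.$$
So $X$ is similar to a matrix of norm less than one, and $I-X$ is invertible.

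**Step d) Points with $\gamma_0\varrho\ge1/2$.** Here $|S_j/b|\le\Gamma2^{-k}$ in the head. Let $J$ be obtained from $I-X$ by deleting the terms $Z_{ij}S_j$ with $j\le h$. Then
$$\|J-(I-X)\|\le2\epsilon\Gamma2^{-k}<2^{-k}.$$
The matrix $J$ is block upper triangular if we treat the whole tail as one block. Its diagonal blocks in the head are $I-T_jY_{jj}$, where $\|T_jY_{jj}\|\le1/2$.

Suppose the tail is nonempty, and let the subscript $*$ denote restriction to tail rows and columns. The last diagonal block of $J$ is $I-X_*$, where
$$X_*=Z_*+T_\kappa(Y_*-Z_*).$$

We claim that $Y_*-Z_*$ has rank at most one. The columns of $\Pi-\mathcal R$ lie in $\ker F$. The tail rows of $F$ and of $\Delta$ involve only layers $h,\dots,\kappa$, and these layers are scalar. For a vector in $\ker F$, the tail equations determine all of these coordinates from the last one. So the tail rows of $Y-Z=\Delta(\Pi-\mathcal R)$ have rank at most one, as claimed.

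The determinant is affine along a direction of rank one. As an identity of rational functions, we therefore have
$$\det(I-X_*)-1=T_\kappa\big(\det(I-Y_*)-1\big)+\frac{S_\kappa}b\cdot b\big(\det(I-Z_*)-1\big).$$
The matrix $Y_*$ is triangular, with diagonal entries of modulus at most $4\epsilon/\mu$. Together with Lemmas C.2 and C.3, this bounds the right side by $\Gamma(8n\epsilon/\mu+4n\epsilon)<1/2$.

Whether or not there is a tail, it follows that $|\det J|\ge2^{-n}$. By (C.2) and Lemma C.3, $\|J\|\le2\lambda^\kappa$. Hence
$$\sigma_{\min}(J)\ge\frac{|\det J|}{\|J\|^{n-1}}\ge(4\lambda^\kappa)^{-n}\ge2^{-k},$$
and $I-X$ is invertible. ∎

### C.6 Proof of Corollary 2

Treat each state as a layer, and use the filters of Section C.4 with $\kappa$, $\kappa_2$ and $h$ all replaced by $n$. There is then no tail.

Let $v(i)$ be the pivot of state $i$, and let column $i$ of $E$ be $-e_{v(i)}/\hat\Theta_{i,v(i)}$. Because the pattern is triangular, $FE$ is upper triangular with unit diagonal, and $\Delta E$ is upper triangular. Their entries obey the same bounds as in Step a) of Section C.5. Without a tail, the proof of Theorem 2 uses nothing else about the pattern, so the upper bound follows.

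For optimality, take the plants of Section B.4 with $\mathbf p=(2,\dots,2)$, so that $\kappa_2=n/2$. Let the pivot of each state be its predecessor on its line. Order the states by layer, and within layer $s\ell+1$ place the successor of $\beta_s$ first. Their common pattern is then triangular, and the proof of Theorem 1 gives the lower bound $\exp(\Omega(\sqrt n))$. ∎
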